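# A SHORT PROOF OF THE CONVERGENCE CRITERION FOR STEEPEST DESCENT APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the criterion of Xu and Roach, in the form due to Chidume, for strong convergence of the steepest descent method to a zero of a bounded quasi-accretive operator satisfying Condition I on a real uniformly smooth Banach space. The steps tend to zero and have divergent sum. As in the original proofs, they lie below a threshold depending on the initial point and on the function in the criterion. One inequality, obtained directly from the definition of uniform smoothness, gives both boundedness and convergence of the iterates.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$. The space is ***uniformly smooth*** if for every $\eta>0$ there is $\delta(\eta)\in(0,1]$ such that

$$\|u+h\|+\|u-h\|\le 2\|u\|+\eta\|h\|\qquad\text{whenever }\|h\|\le\delta(\eta)\|u\| \tag{1}$$

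(see e.g. [3]). For $u\in E$, let $j(u)\in E^*$ be a functional with $\|j(u)\|=\|u\|$ and $\langle u,j(u)\rangle=\|u\|^2$. It is unique when $E$ is uniformly smooth.

Accretive operators go back to Browder [1] and Kato [4]. We need only a weaker notion. An operator $A:E\to E$ is ***quasi-accretive*** if its set of zeros $N(A)$ is nonempty and

$$\langle Ax,j(x-x^*)\rangle\ge0\qquad\text{for all }x\in E,\ x^*\in N(A).$$

It satisfies ***Condition I*** if equality occurs here only when $Ax=0$. It is ***bounded*** if it maps bounded sets to bounded sets. We write $\Phi$ for the class of strictly increasing functions $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$.

The steepest descent method, studied in Hilbert space by Vainberg [9], seeks a zero of $A$ through the recursion

$$x_{n+1}=x_n-c_nAx_n,\qquad c_n>0,\quad n\ge0. \tag{2}$$

Xu and Roach [10] characterized its convergence to $x^*\in N(A)$, for suitable steps, by the existence of $\varphi\in\Phi$ with

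$$\langle Ax_n-Ax^*,j(x_n-x^*)\rangle\ge\varphi(\|x_n-x^*\|)\,\|x_n-x^*\|\qquad\text{for all }n\ge0. \tag{3}$$

Their argument rests on an estimate for $\|x+y\|^2$ involving the modulus of smoothness and a constant defined by an infinite product. Chidume [2] used the following estimate instead.

**Lemma R** (Reich [8]) If $E$ is uniformly smooth, there is a continuous nondecreasing $b:[0,\infty)\to[0,\infty)$, with $b(0)=0$ and $b(ct)\le cb(t)$ for $c\ge1$, such that

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+\max\{\|x\|,1\}\,\|y\|\,b(\|y\|)\qquad(x,y\in E).$$

His main result is the following.

**Theorem C** ([2, Theorem 3]) Suppose that $E$ is uniformly smooth and that $A:E\to E$ is bounded, quasi-accretive and satisfies Condition I. Given $x_0\in E$, there is a threshold $T(x_0)>0$ such that, under the conditions

(i) $0<c_n\le T(x_0)$ for all $n$,

(ii) $\sum c_n=\infty$,

(iii) $c_n\to0$,

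(iv) $\sum c_nb(c_n)<\infty$,

the sequence (2) converges strongly to $x^*\in N(A)$ exactly when (3) holds for some $\varphi\in\Phi$.

The threshold plays a part only in the sufficiency assertion. In both [2] and [10] it is constructed from $\varphi$, using the number $\varphi^{-1}(\|Ax_0\|)$, which is tacitly assumed to exist. We make the dependence on $\varphi$ explicit, and Remark 3 shows that it cannot be avoided.

The proof in [2] has three stages. Boundedness of $\{x_n\}$ is obtained by a case analysis and a study of upcrossings. A second upcrossing argument shows that $\|x_n-x^*\|$ has a limit, and (iv) is then used to identify that limit. Related theorems were later proved by Zhou and Jia [12], Morales and Chidume [6], and Zhou [11]. The usual modern route to such results combines the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle$, the uniform continuity of $j$ on bounded sets, a bound on the iterates that is assumed or proved separately, and a lemma on recursive inequalities. Streamlined forms of the last ingredient are given by Kohlenbach and Powell [5] and by Powell and Wiesnet [7].

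The aim of this paper is to prove Theorem C from the definitions alone. We estimate the distance to $x^*$ without squaring it. By (3), the reversed step $x_n+c_nAx_n$ moves away from $x^*$. By (1), the actual step must then move towards $x^*$ by at least half the guaranteed amount, unless $x_n$ is already close to $x^*$. At one large scale this gives boundedness, and at small scales it gives convergence. The proof needs no inequality for $\|x+y\|^2$, no continuity of $j$, no subsequences and no auxiliary lemma. It does not use (iv), which is also absent from [10].

The ingredients have precedents. Comparing $u+h$ with $u-h$ is the classical way of proving that a uniformly smooth norm is uniformly differentiable [3]. The expansion of distances under the reversed step is the easy half of Kato's characterization of accretivity [4]. Unsquared distances are used for the *implicit* scheme in [5, Remark 4.3], and the use of the two levels $\varepsilon$ and $2\varepsilon$ is standard (see [7, Lemma 3.1]). The necessity argument is a condensed form of that of Xu and Roach. Our contribution is the reduction of the whole sufficiency proof to inequality (4) below.

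## 2. MAIN RESULTS

**Theorem 1** Let $E$ be a real uniformly smooth Banach space, and let $A:E\to E$ be bounded, quasi-accretive and satisfy Condition I. Let $x_0\in E$ and $x^*\in N(A)$.

(a) If the sequence (2) converges strongly to $x^*$, then (3) holds for some $\varphi\in\Phi$, which may be taken continuous and onto.

(b) For each $\varphi\in\Phi$ there is $T(x_0)>0$ such that every sequence (2) satisfying (i), (ii), (iii) and (3) converges strongly to $x^*$.

When $\varphi^{-1}(\|Ax_0\|)$ exists, as in [2], the threshold depends only on $E$, $A$, $x_0$ and $\varphi$.

**Proof.** Put $r_n=\|x_n-x^*\|$ and $a_n=\langle Ax_n,j(x_n-x^*)\rangle\ge0$. Then (3) reads $a_n\ge\varphi(r_n)r_n$.

**Necessity** Suppose $r_n\to0$. If $a_n=0$, Condition I gives $Ax_n=0$, so the sequence is constant from $n$ on and $r_n=0$. For $t>0$, only finitely many $n$ satisfy $r_n\ge t$. Hence

$$m(t)=\min\big(\{1\}\cup\{a_n/r_n^2:\ r_n\ge t\}\big)$$

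is positive and nondecreasing, and equals $1$ for large $t$. The function $\varphi(t)=\int_0^tm(s)\,ds$ is therefore a continuous bijection in $\Phi$. For $r_n>0$ we have $\varphi(r_n)r_n\le m(r_n)r_n^2\le a_n$, which proves (3).

**Sufficiency** Fix $R>0$ with $r_0\le R$. Since (3) gives $\varphi(r_0)\le\|Ax_0\|$, any $R>0$ with $\varphi(R)\ge\|Ax_0\|$ will do; this accounts for the last sentence of the theorem. Let $M>0$ bound $\|Ax\|$ on the ball $\|x-x_0\|\le3R$. With $\delta$ as in (1), define

$$\tau(\varepsilon)=\frac{\varepsilon}{M}\,\delta\!\left(\frac{\varphi(\varepsilon)}{2M}\right)\quad(\varepsilon>0),\qquad T(x_0)=\tau(R).$$

**Claim 1** If $r_n\le2R$ and $c_n\le\tau(\varepsilon)$, then

$$r_{n+1}\le\max\{2\varepsilon,\ r_n-\tfrac12c_n\varphi(\varepsilon)\}. \tag{4}$$

Let $u=x_n-x^*$ and $h=c_nAx_n$, so that $r_{n+1}=\|u-h\|$. Since $\|x_n-x_0\|\le3R$, we have $\|h\|\le c_nM\le M\tau(\varepsilon)\le\varepsilon$. If $r_n<\varepsilon$, this gives $r_{n+1}\le2\varepsilon$. If $r_n\ge\varepsilon$, then (1) applies with $\eta=\varphi(\varepsilon)/(2M)$ and gives

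$$\|u+h\|+\|u-h\|\le2r_n+\tfrac12c_n\varphi(\varepsilon),$$

while (3) gives

$$\|u+h\|\ge\frac{\langle u+h,j(u)\rangle}{r_n}=r_n+\frac{c_na_n}{r_n}\ge r_n+c_n\varphi(\varepsilon).$$

Subtracting, we obtain (4).

**Claim 2** $r_n\to0$.

By (i) and induction, (4) with $\varepsilon=R$ gives $r_n\le2R$ for all $n$. Now let $\varepsilon>0$ be arbitrary. By (iii), inequality (4) holds for all $n$ from some index $N$ on. Iterating it yields

$$r_n\le\max\Big\{2\varepsilon,\ 2R-\tfrac12\varphi(\varepsilon)\sum_{k=N}^{n-1}c_k\Big\}\qquad(n>N).$$

By (ii), $r_n\le2\varepsilon$ for all large $n$. ∎

Theorem C is now proved. What follows is supplementary.

**Remark 1** The particular threshold of [2] is also admissible, again without (iv). For $Ax_0\ne0$, it is defined by taking

$$R=\varphi^{-1}(\|Ax_0\|),\qquad M=\sup_{\|x-x_0\|\le3R}\|Ax\|,\qquad K=\max\{2R,1\}\,M\max\{M,1\}$$

and $T(x_0)=\min\{\beta,R/M\}$, where $\beta>0$ satisfies $Kb(\beta)\le2R\varphi(R)$.

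Our proof used (i) only to obtain $r_n\le2R$, so it is enough to check this bound by induction. If $r_n\le R$, then $r_{n+1}\le R+c_nM\le2R$. If $R<r_n\le2R$, the defining properties of $b$ in Lemma R give

$$r_{n+1}^2\le r_n^2-c_n\big(2R\varphi(R)-Kb(\beta)\big)\le r_n^2.$$

The sufficiency proof used nothing about $A$ except (3) and the bound $M$. It therefore covers $\varphi$-strongly quasi-accretive operators that are bounded on a single ball.

**Corollary** Let $E$ be a real uniformly smooth Banach space. Suppose that $A:E\to E$, $x^*\in N(A)$ and $\varphi\in\Phi$ satisfy

$$\langle Ax,j(x-x^*)\rangle\ge\varphi(\|x-x^*\|)\,\|x-x^*\|\qquad(x\in E).$$

Let $x_0\in E$ and $R>0$ satisfy $\|x_0-x^*\|\le R$, and suppose that $A$ is bounded on the ball $\|x-x_0\|\le3R$. If (i)–(iii) hold with $T(x_0)=\tau(R)$, then the sequence (2) converges strongly to $x^*$, the only zero of $A$.

**Proof.** The hypothesis implies (3), so Claims 1 and 2 apply. If $Ax=0$, the hypothesis forces $x=x^*$. ∎

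**Remark 2** If $\varphi(t)<\|Ax_0\|$ for all $t$, the threshold of [2] is undefined. Theorem 1(b) still applies, with $R$ chosen in terms of $x^*$. Even then, the threshold can be made independent of $x^*$.

Fix $p\in N(A)$ once and for all. Let $L=3\max\{\|x_0-p\|,2\}$, let $M'>0$ bound $\|Ax\|$ for $\|x-p\|\le L$, and put $T'=\delta\big(\varphi(1)/(3M')\big)/M'$. Assume (ii), (3) and $c_n\le T'$ for all $n$. Write $s_n=\|x_n-p\|$. Whenever $s_n\le L$, we have $\|x_{n+1}-x_n\|\le1$, and the subtraction in Claim 1 gives

$$r_{n+1}\le r_n-\tfrac23c_n\varphi(1)\ \text{ if }r_n\ge1,\qquad s_{n+1}\le s_n+\tfrac13c_n\varphi(1)\ \text{ if }s_n\ge1. \tag{5}$$

The second inequality uses quasi-accretivity at $p$ in place of (3).

Suppose that $\|x^*-p\|\ge L+1$, and set $V_n=2s_n+r_n-\|x^*-p\|$. Then $s_n\le V_n\le3s_n$, so $V_0\le L$. If $V_n\le L$, then $s_n\le L$ and $r_n\ge1$. In that case either $s_n<1$ and $V_{n+1}\le6\le L$, or $s_n\ge1$ and $V_{n+1}\le V_n$ by (5). Thus $V_n\le L$ for all $n$, and the first inequality of (5) always holds, contradicting (ii).

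Hence $r_0\le R:=\|x_0-p\|+L+1$, and the threshold $\min\{T',\tau(R)\}$ works for every $x^*$.

**Remark 3** No threshold works for all $\varphi$ at once. Let $E=\mathbb C\times\mathbb R$ with its real Euclidean structure, so that $b(t)=t$ is admissible in Lemma R. Let $x_0=(2,0)$ and define

$$Ax_0=(2,-1),\qquad A(z,s)=\big((s^2+i|z|)z,\,0\big)\ \text{ if }zs\ne0,\qquad Ax=x\ \text{ otherwise}.$$

The operator $A$ is bounded, and $\langle Ax,x\rangle>0$ for $x\ne0$. So $A$ is quasi-accretive, satisfies Condition I, and has $N(A)=\{0\}$.

Take any $t\in(0,\frac14]$ and let $c_0=t$. For $n\ge1$ we have $x_n=(z_n,t)$, where

$$z_1=2-2t,\qquad z_{n+1}=(1-c_nt^2-ic_n|z_n|)\,z_n.$$

While $c_n=t$, induction gives $|z_n|\ge1$ and $|z_{n+1}|^2\ge(1+\frac12t^2)|z_n|^2$. Keep $c_n=t$ until the first $N\ge1$ with $t|z_N|\ge2$, and put $c_n=t/(n-N+1)$ for $n\ge N$. Since $|z_{n+1}|\ge c_n|z_n|^2$ and $c_{n+1}\ge c_n/2$, induction gives $c_n|z_n|\ge2$ and $|z_{n+1}|\ge2|z_n|$ for $n\ge N$. Thus $\{x_n\}$ is unbounded.

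Nevertheless, the steps are at most $t$ and satisfy (ii)–(iv). Moreover, (3) holds with $\varphi(r)=\frac12t^2r$, because $a_0=\|x_0\|^2$ and $a_n=t^2|z_n|^2\ge\frac12t^2\|x_n\|^2$ for $n\ge1$. As $t$ can be arbitrarily small, the threshold in Theorem C must depend on $\varphi$.
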